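# How Many Dimensions of a Stochastic Process Can Be Certified from Noisy Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ paths of a stochastic process are each observed with noise at $r\ge2$ random points. For how large a $q$ can we assert, with prescribed confidence and without smoothness assumptions, that no basis expresses the process in fewer than $q$ terms? We find the answer up to constant factors for every centred Gaussian process with continuous paths, uniformly in $r$. If $\lambda_k$ are the covariance eigenvalues, it is
$$\min\Big\{n^2,\ \sum_k\min(1,\,nr^2\lambda_k^2)\Big\}.$$
The ceiling $n^2$ disappears if the kurtosis of the process is known to be bounded. One can therefore certify far more components than one can estimate, and even more components than there are curves. We also solve the problem for the Karhunen–Loève basis when it is prescribed in advance, where the answer is different. Finally, we give one procedure that attains the optimal order for Brownian, fractional Brownian, Ornstein–Uhlenbeck and Matérn processes.

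## 1 Introduction

Let $\{X(t):t\in[0,1]\}$ be a process with continuous paths. Its *dimension* is the least $L\le\infty$ for which some deterministic complete orthonormal system (CONS) $\{\psi_l\}$ of $L^2[0,1]$ satisfies
$$X=\sum_{l=1}^L\langle X,\psi_l\rangle\psi_l\qquad\text{almost surely.}$$
We observe $n$ independent paths, each at $r$ random points and with measurement error.

Mohammadi and Panaretos [13], building on Cover [6], showed that such data can decide whether $L$ is finite with only finitely many mistakes as $n\to\infty$. They require a covariance estimator with a known rate, and they allow an exceptional null set of covariances. Their theorem leaves open what can be concluded from a sample of a given size. No finite noisy sample can exclude a tiny infinite-dimensional perturbation, so confidence statements must be one-sided (compare [7]): "the dimension is at least $q$". The question is how large $q$ can be.

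We answer this question. An eigenvalue counts fully if it exceeds
$$\theta=\frac1{r\sqrt n},$$
and a smaller eigenvalue $\lambda$ contributes $(\lambda/\theta)^2$. No conditions are placed on eigenvalue decay, spectral gaps or eigenfunctions. For Brownian motion the certifiable dimension has order $\min\{n^2,(nr^2)^{1/4}\}$. Two points per curve certify about $n^{1/4}$ dimensions. Once $r\gg n^{3/2}$, the certifiable dimension exceeds $n$, which is the dimension spanned by the sampled curves themselves.

Earlier tests of dimension concern a fixed rank. Hall and Vial [9] work in a low-noise regime. Chakraborty and Panaretos [3] give an asymptotically valid test on a fixed grid, for ranks below both the grid size and $n$. For growing indices, Yan and Yao [16] recently obtained minimax rates for *estimating* eigenfunctions. When $\lambda_k\asymp k^{-\gamma}$, their squared error for the $j$th eigenfunction contains the term $j^{2\gamma+2}/(nr^2)$, which is small only if $j\ll(nr^2)^{1/(2\gamma+2)}$. Certification reaches $(nr^2)^{1/(2\gamma)}$. We know of no earlier determination of this limit.

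Our statistic is a weighted participation ratio. Unbiased estimates of its numerator and denominator appear in Chun, Canatar, Chung and Lee [5], and related spectral U-statistics in [4, 11]. That aggregate statistics can detect eigenvalues too weak to be seen individually is known from [2, 14]. We add the optimal weights and a screening step that makes the bound valid up to order $n^2$ under a fourth-moment condition alone.

The main work is the impossibility result. We imitate the tail of the process by a finite-dimensional process spanned by its own random paths, in the spirit of Maurey's empirical method [15]. We compare the two by Lindeberg's replacement method [12], with a second-moment calculation [10] at each step. The imitation is designed to preserve the law of each single observation exactly.

## 2 Basic Definitions and Problem Statement

We write $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm of an operator, kernel or matrix, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. The data are the pairs $(T_{ml},Y_{ml})$, where
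$$Y_{ml}=X_m(T_{ml})+U_{ml},\qquad m\le n,\quad l\le r.$$
The curves $X_m$ are continuous, and different curves together with their observations are i.i.d. Given $X_m$, the pairs $(T_{ml},U_{ml})$ are i.i.d., $T_{ml}$ is uniform on $[0,1]$, and $\mathbb E[U_{ml}\mid X_m,T_{ml}]=0$. A *model* $P$ specifies the law of $X$ and the conditional law of $U$. We write $\dim P$ for the dimension of $X$.

Fix $\alpha\in(0,1/4]$, $\kappa\ge3$ and $\sigma>0$. We consider three classes $\mathcal P\supset\mathcal K\supset\mathcal G$.

- $\mathcal P$ consists of all models with $\sup_t\mathbb E[Y^4\mid T=t]\le\kappa^2$.
- $\mathcal K$ consists of the models in $\mathcal P$ with $\mathbb E\langle X,g\rangle^4\le\kappa(\mathbb E\langle X,g\rangle^2)^2$ for all $g\in L^2$.
- $\mathcal G$ consists of the models in $\mathcal P$ in which $X$ is centred Gaussian and the errors are $N(0,\sigma^2)$, independent of $(X,T)$.

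An integer-valued statistic $\widehat L$ is *honest* over a class $\mathcal Q$ if
$$P(\widehat L\le\dim P)\ge1-\alpha\qquad\text{for every }P\in\mathcal Q.$$
Such a statistic tests all the hypotheses $H_q:\dim P=q$ simultaneously, by rejecting those with $q<\widehat L$. We measure its performance at a model $P_0$.

**Assumption 1.** $P_0\in\mathcal G$, its process is not identically zero, and $\sup_t\mathbb E[Y^4\mid T=t]<\kappa^2$.

The *certifiable dimension* of $P_0$ is
$$D(\mathcal Q)=\sup\big\{q:\ \text{some }\widehat L\text{ honest over }\mathcal Q\text{ has }P_0(\widehat L\ge q)\ge1-\alpha\big\}.$$
An upper bound on $D(\mathcal Q)$ thus applies even to procedures designed for $P_0$. Section 4 gives a procedure that does not know $P_0$.

Let $C=\sum_k\lambda_k\phi_k\otimes\phi_k$ be the covariance under $P_0$, with $\lambda_1\ge\lambda_2\ge\cdots$. With $\theta=(r\sqrt n)^{-1}$, define
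$$N=\#\{k:\lambda_k\ge\theta\},\qquad N_2=\sum_k\min(1,\lambda_k/\theta)^2,\qquad N_1=\sum_k\min(1,\lambda_k/\theta).$$
Then $N\le N_2\le N_1$. If, for some constant $c_*$,
$$\sum_{k\ge j}\lambda_k\le c_*\,j\lambda_j\qquad\text{for all }j,\tag{2.1}$$
then $N_1\le N+c_*(N+1)$, and the three have the same order. Polynomial decay $\lambda_k\asymp k^{-\gamma}$ with $\gamma>1$ and exponential decay both satisfy (2.1).

## 3 Hypothesis Testing

### 3.1 Preliminaries

A nonzero positive semidefinite matrix $M$ has rank at least $(\operatorname{tr}M)^2/\|M\|_{\mathcal S}^2$. We apply this to linear features of the curves. Take $f=(f_1,\dots,f_d)^\top$ with entries in $L^2$. Put $W=\int ff^\top$, $r'=\lfloor r/2\rfloor$, and
$$x_m=\int X_mf,\qquad a_m=\frac1{r'}\sum_{l=1}^{r'}Y_{ml}f(T_{ml}),\qquad b_m=\frac1{r'}\sum_{l=r'+1}^{2r'}Y_{ml}f(T_{ml}).$$
The matrix $M=\mathbb E\,xx^\top$ has rank at most $\dim P$. Write $\tau=\operatorname{tr}M$ and $\mu=\|M\|_{\mathcal S}$. Define
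$$S_0=\max_m\langle a_m,b_m\rangle,\qquad S_1=\frac1n\sum_m\langle a_m,b_m\rangle,\qquad S_2=\frac1{n(n-1)}\sum_{m\ne m'}\langle a_m,a_{m'}\rangle\langle b_m,b_{m'}\rangle.$$
Then $S_1$ and $S_2$ are unbiased for $\tau$ and $\mu^2$.

> **Algorithm 1: Certifying dimension from given features.** The inputs are $f$ and a number $\delta>0$ with $\delta\ge\theta\|W\|_{\mathcal S}$.
>
> 1. (Screening.) If $S_0>z_0n\delta$, report $0$.
> 2. Otherwise report the integer part of $\dfrac{(S_1-z\delta)_+^2}{5\{(S_2)_++z^2\delta^2\}}$.

The *unscreened* version omits Step 1. Set $\beta=\alpha/4$.

**Proposition 1.** *There are constants $z_0,z,n_1$, depending only on $\alpha$ and $\kappa$, such that the following hold.*

1. *Algorithm 1 is honest over $\mathcal P$ for all $n,r\ge2$.*
2. *Its unscreened version is honest over $\mathcal K$ for $n\ge n_1$.*
3. *Under $P_0$, for $n\ge n_1$, the unscreened output is at least*
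$$\Big\lfloor\frac{\tau^2}{160(\mu^2+z^2\delta^2)}\Big\rfloor$$
*with probability at least $1-2\beta$. The same holds with screening if $\tau\le n\delta$ and $\mu\le\sqrt n\,\delta$.*

*Proof.* Implied constants depend only on $\alpha,\kappa$. Put $w=\|W\|_{\mathcal S}/r'\le3\sqrt n\,\delta$. Given $X$, the vectors $a,b$ are independent, with mean $x$ and covariance at most
$$\Gamma=\frac1{r'}\int s(t)f(t)f(t)^\top dt,\qquad s(t)=\mathbb E[Y^2\mid X,T=t].$$
Since $\mathbb E\,s(t)s(t')\le\kappa^2$, for deterministic $y$ we have
$$\mathbb E\|\Gamma\|_{\mathcal S}^2\le\kappa^2w^2,\qquad \mathbb E(y^\top\Gamma y)^2\le\kappa^2(y^\top Wy/r')^2.$$
Also $\operatorname{Var}(\langle a,b\rangle\mid X)\le2x^\top\Gamma x+\|\Gamma\|_{\mathcal S}^2$.

*Step 1: choice of $z_0$.* Under $P_0$ the vector $x$ is Gaussian. Hence $\operatorname{Var}\|x\|^2=2\mu^2$, and Cauchy–Schwarz gives $\mathbb E\,x^\top\Gamma x\le\sqrt3\kappa\operatorname{tr}(MW)/r'\le\sqrt3\kappa\mu w$. Therefore
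$$\operatorname{Var}\langle a,b\rangle\lesssim\mu^2+n\theta^2\|W\|_{\mathcal S}^2.\tag{3.1}$$
By Chebyshev's inequality and a union bound, $S_0\le\tau+O(\sqrt n\mu+n\delta)$ with probability at least $1-\beta$. Choose $z_0$ so that this bound is at most $z_0n\delta$ whenever $\tau\le n\delta$ and $\mu\le\sqrt n\delta$.

*Step 2: the effect of screening.* Let $P\in\mathcal P$. With probability at least $1-\beta$, every $\|\Gamma_m\|_{\mathcal S}$ is at most $g=\kappa w\sqrt{n/\beta}\lesssim n\delta$. Condition on curves for which this holds, and let $m$ maximise $\|x_m\|$. Chebyshev's inequality for this one index gives, with probability at least $1-\beta$,
$$\|x_m\|^2\le S_0+\beta^{-1/2}(2g\|x_m\|^2+g^2)^{1/2}\le S_0+\tfrac12\|x_m\|^2+2g/\beta.$$
Put $R=2z_0n\delta+4g/\beta\lesssim n\delta$. Outside an event of probability $2\beta$, passing the screen implies $\max_m\|x_m\|^2\le R$.

*Step 3: concentration.* We treat two cases together:

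- (A) $P\in\mathcal P$ and $\chi=1\{\|x\|^2\le R\}$;
- (B) $P\in\mathcal K$ and $\chi=1$.

In this step, compute $S_1,S_2,M,\tau,\mu$ from $(\chi a,\chi b,\chi x)$. The statistics remain unbiased, and $\operatorname{rank}M\le\dim P$ still holds.

Let $\Omega=\mathbb E[aa^\top\mid X]\preceq xx^\top+\Gamma$, and let primes on random quantities denote an independent curve. Given the curves, the second moments of $\langle a,b\rangle$, $a^\top Mb$ and $\langle a,a'\rangle\langle b,b'\rangle$ are respectively
$$\|\Omega\|_{\mathcal S}^2,\qquad\|M^{1/2}\Omega M^{1/2}\|_{\mathcal S}^2,\qquad(\operatorname{tr}\Omega\Omega')^2.$$
The first projection of the kernel of $S_2$ is $\chi\,a^\top Mb$. Hoeffding's variance formula therefore gives
$$\operatorname{Var}S_1\lesssim\frac{\mathbb E\chi\|x\|^4+w^2}{n},$$
$$\operatorname{Var}S_2\lesssim\frac{\mathbb E\chi(x^\top Mx)^2+w^2\mu^2}{n}+\frac{\mathbb E\chi\chi'\langle x,x'\rangle^4+\mathbb E\chi(x^\top Wx/r')^2+w^4}{n^2}.$$
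For $H\succeq0$, the quantity $\mathbb E\chi(x^\top Hx)^2$ is at most $R\|H\|_{\rm op}\operatorname{tr}(MH)$ in case (A). In case (B) it is at most $\kappa(\operatorname{tr}MH)^2$, by Minkowski's inequality. Apply these bounds with $H=I$, $M$, $W$ and $\chi'x'x'^\top$:
$$\begin{aligned}
\text{(A)}\quad&\operatorname{Var}S_1\lesssim\delta\tau+\delta^2,&&\operatorname{Var}S_2\lesssim\delta(\mu+\delta)^3;\\
\text{(B)}\quad&\operatorname{Var}S_1\lesssim\tau^2/n+\delta^2,&&\operatorname{Var}S_2\lesssim\mu^4/n+\delta^2\mu^2+\delta^4.
\end{aligned}$$
Take $z$ large and, in case (B), $n\ge n_1$. Then with probability at least $1-\beta$,
$$|S_1-\tau|\le\tau/2+z\delta,\qquad|S_2-\mu^2|\le\mu^2/2+z^2\delta^2.\tag{3.2}$$

*Step 4: conclusion.* On (3.2), the ratio in the algorithm is zero if $M=0$, and otherwise at most $0.9\,\tau^2/\mu^2\le\dim P$. Case (B) proves claim 2. Case (A) and Step 2 prove claim 1, because truncation changes nothing when all $\|x_m\|^2\le R$.

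For claim 3, the asserted bound is zero if $\tau<8z\delta$. Otherwise (3.2) gives $S_1-z\delta\ge\tau/4$ and $(S_2)_++z^2\delta^2\le2(\mu^2+z^2\delta^2)$. Step 1 handles the screen. ∎

### 3.2 Certifying Dimension over All Bases

**Theorem 1.** *Under Assumption 1 there are constants $c=c(\alpha,\kappa,\sigma)$ and $n_0=n_0(\alpha,\kappa,P_0)$ such that, for all $n\ge n_0$ and all $r\ge2$,*
$$\begin{aligned}
&\text{(a)}&\lfloor c^{-1}\min(N_2,n^2)\rfloor&\le D(\mathcal P)\le c\min(N_2,n^2),\\
&\text{(b)}&\lfloor c^{-1}N_2\rfloor&\le D(\mathcal K)\le cN_2,\\
&\text{(c)}&\lfloor c^{-1}N_2\rfloor&\le D(\mathcal G)\le cN_1.
\end{aligned}$$

Parts (a) and (b) are sharp for every spectrum. Under (2.1), part (c) is sharp too. In that case, knowing that the process is Gaussian and knowing the error law gains only a constant factor over a kurtosis bound.

**Remark 1** (Independent errors). The upper bound $cN_2$ uses competing models whose errors are conditionally centred but have a law depending on the curve. The bounds $cN_1$ and $cn^2$ use only the true, independent Gaussian errors. So if $\mathcal P$ is restricted to i.i.d. errors independent of the curves, as in [13], the certifiable dimension still has order $\min(N,n^2)$ under (2.1). We do not determine the order of $D(\mathcal G)$ when $N_1\gg N_2$.

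*Proof of the lower bounds in Theorem 1.* Let $\pi_k=\min(1,\lambda_k/\theta)^2$. Since $\pi_k\le1$, we can choose a finite $d$ with $\lambda_d>0$ such that $s=\sum_{k\le d}\pi_k$ satisfies $\frac12\min(N_2,n^2)\le s\le n^2$. Take
$$f_k=(\theta\pi_k/\lambda_k)^{1/2}\phi_k,\qquad\delta=\theta\sqrt s.$$
The matrix $W$ is diagonal, and its $k$th entry has square at most $\pi_k$. Thus $\delta$ is admissible. Also $M=\theta\operatorname{diag}(\pi_k)$, so $\tau=\theta s\le n\delta$ and $\mu\le\delta$. Proposition 1 certifies $\lfloor s/(160(1+z^2))\rfloor$ dimensions, which proves the lower bound in (a). For (b) and (c), take $s\ge N_2/2$ and omit screening. ∎

We now prepare the upper bounds. Rescale the data so that $\sigma^2=2$. This changes $N_1$ and $N_2$ by factors depending only on $\sigma$. In the rest of this subsection all quantities refer to the rescaled model, and implied constants are absolute.

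If $C$ has finite rank, then $\dim P_0=N$ for large $n$, and honesty at $P_0$ gives the upper bounds. So assume that the rank is infinite. Write
$$X=X^{\rm top}+\xi,\qquad X^{\rm top}=\sum_{k\le N}\langle X,\phi_k\rangle\phi_k.$$
Let $K$ be the covariance of $\xi$, and put $k(t)=K(t,t)$. Then
$$\|K\|_{\mathcal S}^2\le\theta^2N_2,\qquad\int k\le\theta N_1.\tag{3.3}$$
The Karhunen–Loève partial sums form a martingale in $C[0,1]$ closed by $X$, and $\mathbb E\|X\|_\infty^4<\infty$ by Fernique's theorem. They therefore converge to $X$ in $L^4$ for the supremum norm. As $\theta\le1/(2\sqrt n)$, we can choose $n_0$ so that for all $r$,
$$N\ge1,\qquad\mathbb E\|\xi\|_\infty^4\le32^{-2}.\tag{3.4}$$
In particular $k\le1$.

For a kernel $H$, let $H^\circ$ be the $nr\times nr$ matrix with entry $H(T_{mk},T_{ml})$ in position $((m,k),(m,l))$ for $k\ne l$, and zeros elsewhere. Averaging over the design $T$ gives
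$$\mathbb E_T\|H^\circ\|_{\mathcal S}^2\le\|H\|_{\mathcal S}^2/\theta^2.\tag{3.5}$$
Given $T$, the data under $P_0$ have a law $N(0,\Sigma)$. Fix an integer $q$ and put
$$A=(\xi\otimes\xi)^\circ/q,\qquad\bar A=\mathbb E_\xi A=K^\circ/q,\qquad\ell_A(y)=\tfrac12y^\top Ay.$$
Below, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to $L^2(N(0,I))$. For a symmetric matrix $B$ with zero diagonal and $\|B\|_{\mathcal S}\le1/2$, let $p_B$ be the density of $N(0,I+B)$ relative to $N(0,I)$. Gaussian integration gives
$$\langle p_B,p_{B'}\rangle_2=\det(I-BB')^{-1/2},\qquad\langle p_B,\ell_{B'}\rangle_2=\langle\ell_B,\ell_{B'}\rangle_2=\tfrac12\operatorname{tr}BB'.\tag{3.6}$$
It follows that $\|p_B-1\|_2\lesssim\|B\|_{\mathcal S}$ and $\|p_B-1-\ell_B\|_2\lesssim\|B\|_{\mathcal S}^2$.

We shall replace $K$, one fraction $1/q$ at a time, by one-dimensional components. A *replacement rule* consists of three objects depending on $(\xi,T)$:

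- a probability law $\Lambda(\xi)$ on $\mathbb R^{nr}$;
- a diagonal matrix $V(\xi)$ with $0\preceq V(\xi)\preceq(2\|\xi\|_\infty^2/q)I$;
- an event $G$ on which $\|\xi\|_\infty^2\le q/4$.

On $G$, let $p_\xi$ be the density of $\Lambda(\xi)*N(0,I-V(\xi))$ relative to $N(0,I)$, and put $R_\xi=p_\xi-1-\ell_A$. The *cost* of the rule is
$$\Delta=\mathbb E_T\Big\{\|\mathbb E_\xi[1_GR_\xi]\|_2+\mathbb P_\xi(G^c)+\|\mathbb E_\xi[1_{G^c}A]\|_{\mathcal S}\Big\}.$$
Let $\xi_1,\dots,\xi_q$ be independent copies of $\xi$, and let $F_j=\{\sum_{i\le j}\|\xi_i\|_\infty^2\le q/4\}$. Define
$$Q_j=\Lambda(\xi_1)*\cdots*\Lambda(\xi_j)*N\Big(0,\ \Sigma-j\bar A-\sum_{i\le j}V(\xi_i)\Big).$$

**Proposition 2.** *The law $Q_q$ is well defined on $F_q$, and every event $E$ determined by the data satisfies*
$$P_0(E)\le\mathbb E[1_{F_q}Q_q(E)]+\tfrac18+O(q\Delta+N_2/q).$$

*Proof.* Both $\Sigma$ and $\Sigma-K^\circ$ dominate $2I$. By convexity, so does $\Sigma-j\bar A$ for $0\le j\le q$. On $F_j$ we have $\sum_{i\le j}V(\xi_i)\preceq I/2$, so $Q_j$ is well defined.

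By (3.3) and (3.5), $\mathbb E\|\bar A\|_{\mathcal S}^2\le N_2/q^2$. Discard the designs with $\|\bar A\|_{\mathcal S}>1/2$, which have probability at most $4N_2/q^2$. For the other designs,
$$\mathbb E_\xi[1_Gp_\xi]-p_{\bar A}=\mathbb E_\xi[1_GR_\xi]-(p_{\bar A}-1-\ell_{\bar A})-\mathbb E_\xi[1_{G^c}(1+\ell_A)].$$
Let $\varepsilon(T)$ be the $L^1(N(0,I))$ norm of this function. Its integral over the retained designs is $O(\Delta+N_2/q^2)$.

Let $G_i$ be the event $G$ for $\xi_i$. Put $J_j=F_j\cap G_1\cap\dots\cap G_j$ and $\nu_j=\mathbb E[1_{J_j}Q_j\mid T]$, so that $\nu_0=N(0,\Sigma)$. On $J_{j-1}$, define
$$\Pi=\Lambda(\xi_1)*\cdots*\Lambda(\xi_{j-1})*N\Big(0,\ \Sigma-j\bar A-\sum_{i<j}V(\xi_i)-I\Big).$$
This is a probability law that does not involve $\xi_j$. We have $Q_{j-1}=\Pi*N(0,I+\bar A)$ and, on $G_j$,
$$Q_j=\Pi*\Lambda(\xi_j)*N(0,I-V(\xi_j)).$$
Convolution contracts the $L^1$ norm. Integrating over $\xi_j$ first gives
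$$\|\nu_j-\nu_{j-1}\|_1\le\varepsilon(T)+\mathbb P(F_{j-1}\setminus F_j).$$
Sum over $j$, use $J_q\subset F_q$, and average over $T$. Finally, $\mathbb P(F_q^c)\le4\mathbb E\|\xi\|_\infty^2\le1/8$ by (3.4). ∎

*Proof of the upper bounds in Theorem 1(a) and (b).*

*Step 1: the rule.* Put $\eta=\sqrt{\pi/(2q)}\,\|\xi\|_\infty$ and $V(\xi)=\eta^2I$. Draw independent fair signs $g_m$. Given these, draw independent signs $\zeta_{ml}$ with means $g_m\xi(T_{ml})/\|\xi\|_\infty$. With independent standard normal variables $Z_{ml}$, let $\Lambda(\xi)$ be the law of
$$(\eta\,|Z_{ml}|\,\zeta_{ml})_{m,l}.$$
Each coordinate is exactly $N(0,\eta^2)$, while its conditional mean given $g_m$ is $g_m\xi(T_{ml})/\sqrt q$. Set
$$s^2=\frac{\langle\xi,K\xi\rangle}{q^2\theta^2},\qquad G=\{\|\xi\|_\infty^2\le q/4,\ s^2\le1/8\}.$$
This event does not depend on $T$. By (3.3), (3.4) and Gaussian moment bounds,
$$\mathbb Es^2\le N_2/q^2,\qquad\mathbb Es^4\le3N_2^2/q^4,\qquad\mathbb P(G^c)\lesssim N_2/q^2.\tag{3.7}$$

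*Step 2: the competing model.* On $F_q$, the law $Q_q$ is the conditional law of the data in a model with process
$$\widetilde X=X^{\rm top}+q^{-1/2}\sum_{i\le q}g^{(i)}\xi_i,$$
where the $g^{(i)}$ are independent fair signs. The error at $t$ is the sum of the $q$ variables of Step 1, each centred at its conditional mean, and an independent normal variable of variance $2+k(t)-\sum_i\eta_i^2$.

The $\xi_i$ are almost surely linearly independent and are orthogonal to $\phi_1,\dots,\phi_N$. Hence $\widetilde X$ determines the signs, and this is a model in the sense of Section 2. Its dimension is at most $N+q$. Given $T=t$, an observation is exactly $N(0,C(t,t)+2)$, as under $P_0$. Linear functionals of $\widetilde X$ have kurtosis at most $3$. So the model belongs to $\mathcal K$.

*Step 3: the cost.* If a sign $\zeta$ has mean $u$, then $|Z|\zeta$ has density $1+u\operatorname{sign}(\cdot)$ relative to $N(0,1)$. It follows that
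$$p_\xi(y)=\prod_m\mathbb E_g\prod_l\Big(1+\frac{g\,\xi(T_{ml})}{\sqrt q}h_\eta(y_{ml})\Big),\qquad h_\eta(y)=\frac{\sqrt{\pi/2}}{\eta}\,\mathbb E\operatorname{sign}\big(\eta y+\sqrt{1-\eta^2}Z\big).$$
Let $\xi'$ be an independent copy of $\xi$, with corresponding $\eta',A',G'$. Under $N(0,1)$ the function $h_\eta$ has mean zero, and $yh_\eta(y)$ has mean one. Sheppard's formula for Gaussian signs gives
$$\mathbb E\,h_\eta h_{\eta'}=\rho:=\frac{\arcsin(\eta\eta')}{\eta\eta'}\in[1,\pi/2].$$
In particular $\langle p_\xi,\ell_{A'}\rangle_2=\frac12\operatorname{tr}AA'$. Put $x=\langle\xi,\xi'\rangle/q$. Averaging over the independent design points gives, on $G\cap G'$,
$$\mathbb E_T\langle R_\xi,R_{\xi'}\rangle_2=\Phi(\rho x)-1-n\binom r2x^2,\qquad\Phi(u)=\Big(\frac{(1+u)^r+(1-u)^r}2\Big)^n.$$
The Taylor coefficients of $\Phi$ are nonnegative. They are bounded by those of $\cosh(ru)^n$, and hence by those of $\exp\{u^2/(2\theta^2)\}$. Therefore
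$$\mathbb E_T\langle R_\xi,R_{\xi'}\rangle_2\lesssim(x/\theta)^4e^{2(x/\theta)^2}+(\rho^2-1)(x/\theta)^2.$$

Given $\xi$, the variable $x/\theta$ is $N(0,s^2)$. On $G$, the first term thus has conditional expectation $O(s^4)$. For the second term, $\rho^2-1\lesssim\|\xi\|_\infty^2\|\xi'\|_\infty^2/q^2$. By Cauchy–Schwarz, (3.4) and (3.7), its expectation on $G\cap G'$ is $O(N_2/q^4)$. Hence
$$\mathbb E_T\|\mathbb E_\xi[1_GR_\xi]\|_2^2\lesssim N_2^2/q^4.$$
Next, by (3.5) and Cauchy–Schwarz,
$$\mathbb E_T\|\mathbb E_\xi[1_{G^c}A]\|_{\mathcal S}^2\le\mathbb E\big[1_{G^c}1_{G'^c}(x/\theta)^2\big]\le\mathbb P(G^c)(3\mathbb Es^4)^{1/2}\lesssim N_2^2/q^4.$$
Together with (3.7), these bounds give $\Delta\lesssim N_2/q^2$.

*Step 4: conclusion.* Let $\widehat L$ be honest over $\mathcal K$, and let $q$ be the ceiling of a large constant times $N_2$. By Step 2 and Proposition 2,
$$P_0(\widehat L>N+q)\le\alpha+\tfrac18+O(N_2/q)\le\tfrac12<1-\alpha.$$
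Thus $D(\mathcal P)\le D(\mathcal K)\le N+q\lesssim N_2$.

*Step 5: the ceiling $n^2$.* Draw $q=4n^2$ independent paths from $P_0$. Consider the model that picks one of them uniformly for each curve and adds the true errors. By Assumption 1 and the law of large numbers in $C[0,1]$, this model lies in $\mathcal P$ with probability at least $7/8$ for $n\ge n_0$.

The $n$ picks are distinct with probability at least $1-n^2/(2q)=7/8$. Conditionally on distinct picks, and averaging over the paths, the data have exactly their law under $P_0$. So every $\widehat L$ honest over $\mathcal P$ has $P_0(\widehat L>4n^2)\le\alpha+1/4\le1/2$. ∎

*Proof of the upper bound in Theorem 1(c).* Now let $\Lambda(\xi)$ be the law of $(Z_m\xi(T_{ml})/\sqrt q)_{m,l}$, with $Z_m$ independent standard normal variables. Let $V(\xi)=\operatorname{diag}(\xi(T_{ml})^2/q)$, so that $p_\xi=p_A$. Take
$$G=\{\|\xi\|_\infty^2\le q/4,\ \|A\|_{\mathcal S}\le c_0\},$$
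where $c_0$ is a small absolute constant. Let $q$ be at least a large constant times $N_1$. Steps 1 and 2 show that $\Delta\lesssim N_1/q^2$.

*Step 1: truncation.* Put $u=\|\xi\|^2/(\theta q)$. Then
$$\mathbb E_T\|A\|_{\mathcal S}^2\le u^2,\qquad\mathbb Eu\le N_1/q\le c_0/4,\qquad\operatorname{Var}u\le2N_1/q^2.$$
The event $\{u>c_0/2\}$ thus contributes $O(\operatorname{Var}u)$ to $\mathbb E(1+\|A\|_{\mathcal S})$.

On $\{u\le c_0/2,\ \|A\|_{\mathcal S}>c_0\}$ we have $1+\|A\|_{\mathcal S}\lesssim(\|A\|_{\mathcal S}^2-\mathbb E_T\|A\|_{\mathcal S}^2)^2$. This event contributes at most a constant times
$$\mathbb E\operatorname{Var}_T\|A\|_{\mathcal S}^2\lesssim\frac n{q^4}\,\mathbb E\Big[r^3\|\xi\|^4\!\int\xi^4+r^2\Big(\int\xi^4\Big)^2\Big]\lesssim\frac{N_1^3}{q^4}.$$
Here we used that $\int\xi^2$ and $\int\xi^4$ have $L^4$ norms $O(\theta N_1)$, by Minkowski's inequality, (3.3) and $k\le1$. The rest of $G^c$ contributes $O(q^{-2})$ by (3.4). Hence
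$$\mathbb E[1_{G^c}(1+\|A\|_{\mathcal S})]\lesssim N_1/q^2.$$

*Step 2: the determinant.* On $G\cap G'$, (3.6) gives
$$\langle R_\xi,R_{\xi'}\rangle_2=\det(I-AA')^{-1/2}-1-\tfrac12\operatorname{tr}AA'.$$
Consider the blocks $A_m,A'_m$ belonging to one curve. Put $x_l=\xi(T_{ml})\xi'(T_{ml})/q$, and let $e_j$ be the elementary symmetric polynomials in $x_1,\dots,x_r$. Then $\operatorname{tr}A_mA_m'=2e_2$.

With $B=(\mathbf 1\mathbf 1^\top-I)\operatorname{diag}(x)$, we have $\det(I-A_mA_m')=\det(I-B)\det(I+B)$. Expanding in principal minors gives
$$\det(I-A_mA'_m)=\Big(1-\sum_{j\ge2\text{ even}}(j-1)e_j\Big)^2-\Big(\sum_{j\ge3\text{ odd}}(j-1)e_j\Big)^2.\tag{3.8}$$
Relabel so that $|x_1|$ is largest, and put
$$s=\sum_{l\ge2}x_l,\qquad v=\Big(\sum_{l\ge2}x_l^2\Big)^{1/2},\qquad b=|s|+v,\qquad h=(|x_1|+b)b.$$
Since $|x_1|$ is largest,
$$b^2\le h\le4\sum_{k\ne l}|x_kx_l|\le4\|A_m\|_{\mathcal S}\|A'_m\|_{\mathcal S}.$$
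So the values of $h$ for the $n$ curves sum to at most $4c_0^2$.

For complex $\omega$ we have $|\prod_{l\ge2}(1+\omega x_l)|\le\exp(|\omega||s|+|\omega|^2v^2/2)$. Cauchy's estimate on $|\omega|=1/b$ bounds the $j$th coefficient of this product by $3b^j$; see [8] for inequalities of this type. (If $b=0$, the bound is trivial.) Hence $|e_j|\le3hb^{j-2}$ for $j\ge2$, and (3.8) equals $1-2e_2+O(h^2)$. Take logarithms, sum over curves and exponentiate. For $c_0$ small, this gives
$$|\langle R_\xi,R_{\xi'}\rangle_2|\lesssim\Big(\sum_me_{2,m}\Big)^2+\sum_mh_m^2.\tag{3.9}$$

To bound $h$, note that $e_2=x_1s+(s^2-v^2)/2$. So either $|s|\le4|x_1|$, or $s^2\le4e_2+2v^2$. Also $(x_1^2+v^2)v^2\le\sum_{k\ne l}x_k^2x_l^2$. In both cases,
$$h^2\lesssim e_2^2+\sum_{k\ne l}x_k^2x_l^2+\sum_lx_l^2(e_1-x_l)^2.$$
The right side is symmetric, so we may undo the relabelling. Given $\xi,\xi'$, the $x_l$ are then i.i.d. With $m_1=r\langle\xi,\xi'\rangle/q$ and $m_2=r\int\xi^2\xi'^2/q^2$, we obtain
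$$\mathbb E_T(e_2^2+h^2)\lesssim m_1^4+m_2^2,\qquad0\le\mathbb E_Te_2\le m_1^2.$$
Gaussian moment bounds and (3.3) give
$$\mathbb Em_1^4\le\frac{9r^4\|K\|_{\mathcal S}^4}{q^4}\le\frac{9N_1^2}{n^2q^4},\qquad\mathbb Em_2^2\le\frac{9r^2(\int k^2)^2}{q^4}\le\frac{9N_1^2}{nq^4}.$$
The right side of (3.9) therefore has expectation $O(N_1^2/q^4)$. With Step 1, this proves $\Delta\lesssim N_1/q^2$.

*Step 3: restoring the error variance.* Let $\widehat K=q^{-1}\sum_i\xi_i\otimes\xi_i$. Then $Q_q=N(0,\Sigma+(\widehat K-K)^\circ)$. Put $\varrho(t)=\{\widehat K(t,t)/k(t)\}^{1/2}$, and consider the Gaussian process
$$\widetilde X=X^{\rm top}+q^{-1/2}\sum_iZ^{(i)}\xi_i/\varrho,$$
with $\xi_i/\varrho=0$ where $k=0$, observed with the true errors. It has dimension at most $N+q$ and, almost everywhere, the true variance function. With $\widetilde K=\widehat K/(\varrho\otimes\varrho)$, its data have covariance $\Sigma+(\widetilde K-K)^\circ\succeq2I$.

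The first identity in (3.6) also holds for matrices with nonzero diagonal. After whitening, it shows that this law is within $O(\|(\widetilde K-\widehat K)^\circ\|_{\mathcal S})$ of $Q_q$ in total variation.

Where $k(t)>0$, the variable $q\varrho(t)^2$ is $\chi_q^2$. For $q\ge20$, it follows that $1-1/(\varrho(t)\varrho(t'))$ has $L^4$ norm $O(q^{-1/2})$. As $\widehat K(t,t')$ is an average of $q$ i.i.d. products of Gaussian variables,
$$\{\mathbb E\widehat K(t,t')^4\}^{1/2}\lesssim K(t,t')^2+k(t)k(t')/q.$$
Cauchy–Schwarz, (3.3) and (3.5) now give
$$\mathbb E\|(\widetilde K-\widehat K)^\circ\|_{\mathcal S}^2\lesssim N_2/q+N_1^2/q^2\lesssim N_1/q.$$

To ensure continuous paths, replace $\varrho$ by $\max(\varrho,\epsilon)$. The functions $\xi_i/\max(\varrho,\epsilon)$ are bounded by $\sqrt{qk}$, so they are continuous even at the zeros of $k$. The variance does not increase, so the resulting model lies in $\mathcal G$. For almost every $(\xi_1,\dots,\xi_q,T)$, its conditional data law is that of $\widetilde X$ once $\epsilon$ is small enough.

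Apply honesty over $\mathcal G$, let $\epsilon\to0$, and use Proposition 2:
$$P_0(\widehat L>N+q)\le\alpha+\tfrac18+O\big(\sqrt{N_1/q}\big).$$
This is at most $1/2$ when $q$ is the ceiling of a large constant times $N_1$. ∎

### 3.3 Certifying Length in a Given Basis

Fix a CONS $\psi=\{\psi_l\}$. The *length* of a model is the least $L$ with $X\in\operatorname{span}(\psi_1,\dots,\psi_L)$ almost surely. Define $D_\psi(\mathcal P)$ as before, with length in place of dimension. The relevant quantity is now the truncation index of [13],
$$i(C,\delta)=\min\Big\{j\ge0:\ \sum_{k>j}\lambda_k^2<\delta^2\Big\}.$$

**Theorem 2.** *Under Assumption 1 there is $c=c(\alpha,\kappa,\sigma)$ such that, for all $n\ge n_1$, $r\ge2$ and every CONS,*
$$D_\psi(\mathcal P)\ge i(C,c\theta).$$
*If $\psi_l=\phi_l$ for $l\le i(C,\theta/c)$, then also $D_\psi(\mathcal P)\le i(C,\theta/c)$.*

For Brownian motion in its Karhunen–Loève basis, the certifiable length has order $(nr^2)^{1/3}$. The certifiable dimension has order at most $(nr^2)^{1/4}$. The two detection problems of [13] therefore differ polynomially at finite sample sizes.

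*Proof.* Let $j=i(C,c\theta)-1$, which we may assume is nonnegative. Let $(\lambda_k',\phi_k')$ be the eigenpairs of the compression of $C$ to $\{\psi_1,\dots,\psi_j\}^\perp$. Interlacing gives $\lambda_k'\ge\lambda_{k+j}$. Take $f_k=\sqrt{\lambda'_k}\,\phi'_k$ for $k\le d$, with $d$ so large that $\|W\|_{\mathcal S}\ge c\theta/2$. Put $\delta=\theta\|W\|_{\mathcal S}$. Report $j+1$ if $S_1>z\delta$, and $0$ otherwise.

If the length is at most $j$, then $x=0$, and case (A) of (3.2) shows that the report is $0$ with probability at least $1-\beta$. So the rule is honest. Under $P_0$ we have $\tau=\|W\|_{\mathcal S}^2\ge c\delta/2$. For $c>8z$, case (B) shows that the report is $j+1$ with probability at least $1-\beta$.

For the converse, let $j=i(C,\theta/c)$ and $K=\sum_{k>j}\lambda_k\phi_k\otimes\phi_k$. Keep the first $j$ components of $X$, and use Gaussian errors of variance $\sigma^2+K(t,t)$. This model lies in $\mathcal P$ and has length at most $j$. Its data covariance differs from the true one by $K^\circ$, and both dominate $\sigma^2I$. By (3.5), the total variation distance is $O(\|K\|_{\mathcal S}/(\theta\sigma^2))$, which is at most $1/4$ for large $c$. So an honest bound exceeds $j$ with $P_0$-probability at most $1/2$. ∎

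## 4 Implementation

The features used for Theorem 1 depend on $C$. We now choose them from the data. For convenience, suppose that $2n$ curves are available; this changes the bounds of Theorem 1 only by constants.

### Features and procedure

Fix an integer $p\ge1$. Let $\varphi$ be the normalised Legendre polynomial of degree $p$ on $[0,1]$, extended by zero. At level $j\ge0$, use the orthonormal features
$$f_{jk}(t)=2^{j/2}\varphi(2^jt-k),\qquad0\le k<2^j.$$
Let $M_j$ be their matrix $M$ under $P_0$, and let $v_j=2^{-j}\operatorname{tr}M_j$.

**Assumption 2.** For some $B\ge1$ and all $j$, $\|M_j\|_{\rm op}\le Bv_j$.

> **Algorithm 2: Certifying dimension with data-driven features.**
>
> 1. For each $j$ with $2^j\le n^2$, compute $\widehat v_j=2^{-j}S_1$ from the first $n$ curves, using the features at level $j$.
> 2. Select the largest such $j$ with $\widehat v_j\ge\theta$. If there is none, report $0$.
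> 3. Run Algorithm 1 on the other $n$ curves, with these features and $\delta=2^{1+j/2}\widehat v_j$.

**Theorem 3.** *Algorithm 2 is honest over $\mathcal P$ for all $n,r\ge2$. Suppose that Assumptions 1 and 2 hold, $n\ge n_1$, and $J$ satisfies $2^J\le n^2$ and $v_J\ge2\theta$. Then with $P_0$-probability at least $1-\alpha$ the output is at least $\lfloor2^J/c\rfloor$, where $c=c(\alpha,\kappa,B)$.*

*Proof.* Conditionally on the first $n$ curves, the inputs to Algorithm 1 are fixed and admissible. This proves honesty.

Assumption 2 gives $\|M_j\|_{\mathcal S}^2\le B2^jv_j^2$. By (3.1), $\operatorname{Var}\widehat v_j\lesssim B2^{-j}(v_j+\theta)^2$. Summing Chebyshev bounds, we find $j_0=j_0(\alpha,\kappa,B)$ such that, with probability at least $1-2\beta$,
$$|\widehat v_j-v_j|\le(v_j+\theta)/4\qquad\text{for all }j\ge j_0.$$
If $J<j_0$ or $n<B$, the claim is trivial for large $c$. Otherwise, on this event $\widehat v_J\ge\theta$, so the selected level satisfies $j\ge J$. Since $\widehat v_j\ge\theta$, we also have $3/5\le\widehat v_j/v_j\le5/3$. Hence $\tau=2^jv_j\le n\delta$ and $\mu^2\le B\delta^2\le n\delta^2$. Moreover,
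$$\frac{\tau^2}{\mu^2+z^2\delta^2}\gtrsim\frac{2^j}{B+z^2}.$$
Proposition 1 completes the proof. ∎

### Examples

Suppose that, for every bounded $g$ supported in $[0,1]$ with $\int g=0$,
$$\operatorname{Var}\langle X,g\rangle=\int_{\mathbb R}|\widehat g(\omega)|^2s(\omega)\,d\omega.\tag{4.1}$$
Assume that $s(\omega)\lesssim|\omega|^{-\gamma}$ everywhere and $s(\omega)\gtrsim|\omega|^{-\gamma}$ for $|\omega|\ge1$. This covers Brownian motion and the Ornstein–Uhlenbeck process ($\gamma=2$), fractional Brownian motion with Hurst index $H$ ($\gamma=2H+1$), and Matérn processes of smoothness $\nu$ ($\gamma=2\nu+1$).

**Corollary 1.** *Under Assumption 1 and these conditions, with $1<\gamma\le2p$, for all large $n$ and all $r\ge2$,*
$$D(\mathcal P)\asymp\min\{n^2,(nr^2)^{1/(2\gamma)}\}.$$
*Algorithm 2 attains this order with probability at least $1-\alpha$, without knowing $\gamma$, $C$ or $\sigma$.*

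*Proof.* For $u\in\mathbb R^{2^j}$, put $\widetilde u(\omega)=\sum_ku_ke^{-ik\omega}$. By (4.1) and a change of variables,
$$u^\top M_ju=\int|\widehat\varphi(\omega)|^2|\widetilde u(\omega)|^2s(2^j\omega)\,d\omega.$$
Since $|\widehat\varphi(\omega)|\lesssim\min(|\omega|^p,|\omega|^{-1})$, the $2\pi$-periodisation of $|\widehat\varphi(\omega)|^2|\omega|^{-\gamma}$ is bounded. Parseval's identity gives $\|M_j\|_{\rm op}\lesssim2^{-j\gamma}$. Taking $u$ to be a coordinate vector and restricting to $|\omega|\ge1$ gives $v_j\gtrsim2^{-j\gamma}$. So Assumption 2 holds, and Theorem 3 applies with $2^J\asymp\min(n^2,\theta^{-1/\gamma})$.

For the converse, use the multiwavelet basis [1] for piecewise polynomials of degree less than $p$. It has $p2^i$ wavelets at level $i$, each with $p$ vanishing moments. The same calculation bounds the variance of each coefficient by $O(2^{-i\gamma})$. The basis functions below level $j$ span a space of dimension $p2^j$, so
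$$\sum_{k>p2^j}\lambda_k\lesssim\sum_{i\ge j}2^{i(1-\gamma)}\lesssim2^{j(1-\gamma)}.$$
Choosing $2^j\asymp\theta^{-1/\gamma}$ gives $N_2\le N_1\lesssim\theta^{-1/\gamma}$. Apply Theorem 1. ∎
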